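\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage{fullpage,booktabs}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{algorithm,algorithmic}
\usepackage[titletoc,title]{appendix}

\newcommand\E{\mathbb{E}}
\newcommand\ind{\mathbbm{1}}
\newcommand\KL{\mathrm{KL}}
\newcommand\eor{\mathrm{eor}}
\newcommand\mn{\mathrm{min}}
\newcommand\bC{\mathbf{C}}
\newcommand\bA{\mathbf{A}}
\newcommand\bc{\mathbf{c}}
\newcommand\be{\mathbf{e}}
\newcommand\bg{\mathbf{g}}
\newcommand\bh{\mathbf{h}}
\newcommand\bp{\mathbf{p}}
\newcommand\bq{\mathbf{q}}
\newcommand\bu{\mathbf{u}}
\newcommand\bx{\mathbf{x}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title{Depth and Size in Online Multiclass Boosting}
\author{Claude}
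\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online multiclass booster hands each weak learner a cost matrix before the learner predicts. Existing cost matrix algorithms compute it from the predictions of all preceding learners, so the learners must run one after another on every example. We determine how many learners are needed when only $r$ sequential layers are allowed. Let $k$ be the number of labels, $\gamma$ the edge, and $\epsilon$ the error rate. Under the edge-over-random condition, the answer for every fixed $r$ is $\Theta((\gamma^{-1}+k^{1/r-1}\gamma^{-2})\ln\frac1\epsilon)$, and $\Theta(\ln k/\ln(2+k\gamma))$ layers are necessary and sufficient for an ensemble of optimal size. Under the minimal weak learning condition, the answer is $\Theta(\min\{k^{1/\alpha_r},\gamma^{-1/\alpha_{r-1}}\}\gamma^{-2}\ln\frac1\epsilon)$ with $\alpha_r=2(3/2)^{r-1}-1$, uniformly in all four parameters. Thus optimal boosting needs only a few sequential steps, however small $\gamma$ and $\epsilon$ are, while every reduction to fixed subproblems needs polynomially more learners.
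\end{abstract}

\section{Introduction}
\textit{Boosting} turns learners that barely beat a random guess into an accurate predictor. With $k>2$ labels it can be organized in two ways. One may fix a collection of simpler subproblems in advance, as in one-vs-all, all-pairs, or output codes (\citet{allwein}). Or one may steer the learners by \textit{cost matrices} that reflect which labels the ensemble currently confuses on each example. \citet{mukherjee} develop the second approach in the batch setting. They study a sufficient condition for boostability, called \textit{edge-over-random}, and a \textit{minimal} condition that is necessary and sufficient.

In the \textit{online setting}, \citet{bkl} show that $\Theta(\gamma^{-2}\ln\frac1\epsilon)$ binary learners with edge $\gamma$ are needed for error rate $\epsilon$. \citet{jgt} bring cost matrices to this setting. Their algorithm OnlineMBBM uses $O(\gamma^{-2}\ln\frac k\epsilon)$ edge-over-random learners, their lower bound is $\Omega(k^{-2}\gamma^{-2}\ln\frac1\epsilon)$, and they leave the gap open. \citet{foster} obtain nearly optimal sample complexity with $\tilde O(\gamma^{-2}\epsilon^{-1})$ learners, and \citet{agarwal} give a more efficient reduction. \citet{raman} treat the agnostic problem under different assumptions on the learners.

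The protocol of \citet{jgt} has a feature that binary boosting lacks. A learner reads its cost matrix \textit{before} predicting, and the matrix depends on what the preceding learners said about the same example. A single prediction of OnlineMBBM therefore takes as many sequential calls as there are learners. A reduction to fixed subproblems, in contrast, can call all of its learners at once. This raises two questions. Does the interaction among learners buy anything? If so, how much of it is needed? \citet{long} and \citet{karbasi} prove strong limits on parallelizing the training of batch boosters. Tradeoffs between rounds and queries are also known for finding a maximum by comparisons (\citet{valiant}, \citet{gopi}). Neither line of work applies here, since our concern is prediction time and one cost matrix can compare many sets of labels at once.

In this paper, we answer both questions by finding the tradeoff between the \textit{size} of a booster, which is its number of learners, and its \textit{depth}, which is its number of sequential layers. Table \ref{tab:results} lists some cases. For the edge-over-random condition we give an algorithm and a lower bound (Theorems \ref{thm:swiss} and \ref{thm:lowerEor}) that agree up to a universal constant when $\gamma\le4/k$. For larger edges they agree at every fixed depth, and at all depths if the algorithm may use twice as many layers. In particular, they close the gap left by \citet{jgt}. For the minimal condition our bounds agree up to a universal constant throughout (Theorems \ref{thm:knockout} and \ref{thm:lowerMin}). Up to a logarithm, interaction saves a factor $\min\{k,1/\gamma\}$ under the first condition. It saves a factor $k$ under the second. The full saving is reached after $O(\ln k)$ and $O(1+\ln\ln k)$ layers respectively.

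\begin{table}[h]
\caption{Optimal number of weak learners up to universal constants. Here $L=\ln\frac4\epsilon$ and $s^*=\lceil\ln k/\ln(2+k\gamma)\rceil$.}
\label{tab:results}
\centering
\begin{tabular}{lll}
\toprule
Depth & Edge-over-random condition & Minimal condition\\
\midrule
$1$ & $L\gamma^{-2}$ & $L\gamma^{-2}k$\\
$2$ & $L(\gamma^{-1}+k^{-1/2}\gamma^{-2})$ & $L\gamma^{-2}\min\{k^{1/2},\gamma^{-1}\}$\\
$3$ & $L(\gamma^{-1}+k^{-2/3}\gamma^{-2})$ & $L\gamma^{-2}\min\{k^{2/7},\gamma^{-1/2}\}$\\
Unrestricted & $(s^*+L)(\gamma^{-1}+k^{-1}\gamma^{-2})$ & $L\gamma^{-2}$\\
\midrule
Depth needed for optimal size & $\Theta(s^*)$ & $\log_{3/2}\ln\min\{k,1/\gamma\}\pm O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
The labels are $[k]=\{1,\dots,k\}$ with $k\ge2$. We assume $0<\gamma\le\frac1{32}$ and $0<\epsilon\le\frac1{16}$, and we put $L:=\ln\frac4\epsilon$. Unless stated otherwise, $O$, $\Omega$, $\Theta$, and $\lesssim$ hide only universal constants. We write $\be_z$ for a standard basis vector, $\one_A$ for the indicator vector of a set $A$, and $\one$ for the all-ones vector. As in \citet{jgt}, a \textit{cost matrix} is a non-negative $k\times k$ matrix $\bC$ with zero diagonal whose rows $\bC[z]$ sum to one. The entry $\bC[z,l]$ is the cost of predicting $l$ when the label is $z$.

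A booster of \textit{size} $N$ and \textit{depth} $r$ manages learners $WL^1,\dots,WL^N$, which are divided in advance into $r$ consecutive, possibly empty, \textit{layers}. At time $t$ an adversary chooses $(\bx_t,y_t)$ and shows $\bx_t$. The booster visits the layers in order. It sends $(\bx_t,\bC^i_t)$ to each $WL^i$ in the current layer and receives a prediction $l^i_t\in[k]$. The matrices may depend on earlier times, on $\bx_t$, on private randomness, and on the predictions of \textit{earlier layers}. The booster then predicts $\hat y_t$ by any rule and observes $y_t$. Finally it passes $y_t$ and a weight $w^i_t\in[0,1]$ to each learner. This weight may additionally depend on $y_t$ and on $l^1_t,\dots,l^{i-1}_t$.

For $r=N$ this is the protocol followed by the algorithms of \citet{jgt}. Depth one covers every scheme that gives each learner a fixed cost matrix, reweights the examples, and decodes arbitrarily. The fixed matrix may encode, for instance, one label against the rest, a pair of labels, or a column of an output code.

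\subsection{Online weak learning conditions}
Both conditions compare a learner with a random guess. For $\bc\in\mathbb R^k_{\ge0}$ with $\bc[y]=0$, define the baselines
\[
v^{\eor}_y(\bc):=\frac1k\sum_{l\in[k]}\bc[l],\qquad
v^{\mn}_y(\bc):=\max_{A\subseteq[k],\,y\in A}\ \frac1{|A|}\sum_{l\in A}\bc[l].
\]
The first guesses among all labels. The second guesses within the worst set that contains the truth.

\begin{definition}{\bf(Online weak learning conditions)}
\label{def:wlc}
Let $v$ be $v^{\eor}$ or $v^{\mn}$. A learner and an adversary satisfy the edge-over-random, respectively the minimal, condition with parameters $\delta,\gamma,S$ if, for every $T$ and every way of choosing matrices and weights under the above protocol, with probability at least $1-\delta$,
\begin{equation}
\label{eq:wlc}
\sum_{t=1}^T w_t\big(\bC_t[y_t,l_t]-(1-\gamma)\,v_{y_t}(\bC_t[y_t])\big)\le S.
\end{equation}
\end{definition}

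\begin{remark}
The first condition is \citet[Definition 1]{jgt}. The second is weaker and is the online form of the minimal condition of \citet{mukherjee}. Indeed, a distribution gives $y$ at least $\gamma$ more mass than every other label exactly when it equals $\gamma\be_y$ plus $1-\gamma$ times a mixture of uniform distributions on sets containing $y$. The largest expected cost of such a distribution is $(1-\gamma)v^{\mn}_y(\bc)$.
\end{remark}

A booster \textit{achieves error rate $\epsilon$ with excess loss $E$} if, whenever all learners satisfy (\ref{eq:wlc}), for each $T$ it makes at most $\epsilon T+E$ mistakes with probability at least $1-N\delta$. Here $E$ may depend on all parameters except $T$. Let $N^{\eor}_r$ and $N^{\mn}_r$ be the smallest sizes at which a booster of depth $r$ achieves error rate $\epsilon$. The subscript $\infty$ means that the depth is unrestricted.

\section{An optimal algorithm for the edge-over-random condition}
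Only one row of a cost matrix is ever charged, namely the row of the true label. One group of learners can therefore referee many contests among labels simultaneously. We first turn this observation into a general boosting scheme that works under either condition, and then specialize it.

\subsection{A general panel booster}
\label{sec:panel}
A \textit{panel} with \textit{rate} $\eta\in(0,\frac12]$ and \textit{confidence} $\theta\ge1$ is a group of $n:=\lceil16\theta/(\eta\gamma)\rceil$ consecutive learners in one layer. Put $\rho:=\eta\gamma/4$. Before querying the layer, the booster gives some labels $z$ a \textit{factor}. This is a non-constant vector $\kappa_z\in[1-\eta,1+2\eta]^k$ that is minimized at coordinate $z$ and satisfies
\begin{equation}
\label{eq:valid}
\kappa_z[z]+(1-\gamma)\,v_z(\kappa_z-\kappa_z[z]\one)\le1-\rho.
\end{equation}
All learners of the panel receive the same matrix, with rows
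\[
\bC[z]:=(\kappa_z-\kappa_z[z]\one)/\nu_z,\qquad \nu_z:=\|\kappa_z-\kappa_z[z]\one\|_1\le3\eta k.
\]
Labels without a factor get an arbitrary row. If the panel predicts $l^1,\dots,l^n$, then a label $z$ with a factor \textit{passes} when $\prod_{i=1}^n\kappa_z[l^i]<e^{-\rho n/2}$, and \textit{fails} otherwise.

A \textit{panel booster} divides its learners into panels, and its panels into consecutive \textit{slots} $g=1,\dots,G$. This division, the rates, and the confidences do not change over time, and all panels in slot $g$ have the same confidence $\theta_g$. On each example, at most one panel per slot is \textit{decisive}. Which one must be determined by the true label $y$ and the predictions in earlier slots, and $y$ must have a factor in it. Let $f_g=1$ if slot $g$ has a decisive panel and $y$ fails it, and let $f_g=0$ otherwise. We require a fixed non-decreasing function $B:\{0,1\}^G\to\{0,1\}$ such that, whatever the learners predict,
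\begin{equation}
\label{eq:certificate}
\ind(\hat y\ne y)\le B(f_1,\dots,f_G).
\end{equation}

The weights come from a potential function. Let $\tilde f_g$ be independent Bernoulli variables with means $e^{-\theta_g}$, and define
\begin{align*}
\phi_g(f_1,\dots,f_g)&:=\E\,B(f_1,\dots,f_g,\tilde f_{g+1},\dots,\tilde f_G),\\
\Delta_g&:=\phi_g(f_1,\dots,f_{g-1},1)-\phi_g(f_1,\dots,f_{g-1},0)\in[0,1].
\end{align*}
Learners outside decisive panels get weight zero. The $i^{th}$ learner of the decisive panel in slot $g$ gets
\begin{equation}
\label{eq:weight}
w^i:=\Delta_g\cdot\frac{\nu_y}{3\eta k}\cdot\frac{X_{i-1}}{X_{i-1}+e^{\rho n/4}}\in[0,1],
\qquad X_i:=\prod_{j=1}^i e^\rho\kappa_y[l^j].
\end{equation}
These weights make the panels at least as reliable as if they failed independently. The proof, given in Appendix \ref{app:panel}, uses the telescoping argument of \citet[Lemma 3]{bkl}, which goes back to the drifting games of \citet{schapire}.

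\begin{theorem}{\bf(Mistake bound for panel boosters)}
\label{thm:panel}
A panel booster with $P$ panels achieves error rate $\phi_0=\E\,B(\tilde f_1,\dots,\tilde f_G)$ with excess loss $50PkS/\gamma$.
\end{theorem}

\subsection{SwissBoost}
Our first algorithm resembles a Swiss-system tournament. No label is ever eliminated. Each label carries a score, and labels with similar scores compete in the next layer. The parameters are an integer $s\ge1$ and a number $R\in\{s-1,2s-2\}$ of \textit{preliminary} layers, which are followed by one \textit{final} layer. Put $b:=\lceil k\gamma/4\rceil$, and let $h\ge0$ be the least integer for which $m:=b2^h\ge2^{11}k^{1/s}$.

In each layer, the labels are sorted by decreasing score and cut into \textit{blocks} of $m$ labels, the last block possibly being smaller. Each block is halved $h$ times recursively, with the sizes of two halves differing by at most one. Empty halves are allowed. The sets obtained after $d$ halvings are the \textit{$d$-parts}, and they have at most $m/2^d$ labels. The $h$-parts are called \textit{cells}. The layer has the following panels, each with factors of the form $\kappa_z[l]=\exp(-\eta\sigma_z[l])$.
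\begin{itemize}
\item \textit{Halving panel $d$}, for $d=1,\dots,h$, has rate $\eta=2^dk\gamma/(16m)\le\frac14$. If a $(d-1)$-part splits into non-empty halves $A$ and $A'$, then each $z\in A$ gets
\[
\sigma_z=\min\{|A|,|A'|\}\,\big(\one_A/|A|-\one_{A'}/|A'|\big),
\]
and each label in $A'$ gets the negative of this vector.
\item The \textit{cell panel}, present only if $b>1$, has rate $\frac12$. A label $z$ in cell $A$ gets $\sigma_z=2\be_z-\one_A$.
\end{itemize}
The \textit{penalty} $D_z$ of a label is the largest $d$ such that it fails halving panel $d$, or $0$ if there is none. A label is \textit{suspended} in the layer if it fails the cell panel. Algorithm \ref{alg:swiss} shows how these outcomes are used. The contest within a block is a single-elimination bracket, like the filter tree of \citet{ect}, with all of its rounds played at once. Varying the number of repetitions across the rounds of a noisy bracket is an idea of \citet{feige}.

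\begin{algorithm}[t]
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Receive $\bx_t$ and set the score $a_z=m/k$ for all $z\in[k]$
\FOR{$j=1,\dots,R$}
\STATE Form blocks from the scores and query all panels of layer $j$ in parallel
\STATE Multiply each $a_z$ by $\mu_z:=\frac12+\frac m4\,4^{-D_z}\,\ind(z\text{ is not suspended})$
\ENDFOR
\STATE Form blocks from the scores and query all panels of the final layer in parallel
\STATE Predict the unsuspended label with penalty $0$ in the first block (any label if there is none)
\STATE Receive $y_t$ and update all learners with the weights (\ref{eq:weight})
\ENDFOR
\end{algorithmic}
\caption{SwissBoost}
\label{alg:swiss}
\end{algorithm}

In a preliminary layer, halving panel $d$ has confidence $3d(1+L/s)$. The cell panel there has confidence $L+\ln s$ if $R=s-1$, and $2+L/s$ if $R=2s-2$. In the final layer, halving panel $d$ has confidence $L+d$ and the cell panel has confidence $L$. Every panel is its own slot and is decisive whenever $y$ has a factor in it. We set $B=1$ if at least one of the following holds:
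\begin{enumerate}
\item[(i)] the penalties of $y$ in the preliminary layers sum to more than $R$;
\item[(ii)] $y$ is suspended in more than $R-s+1$ preliminary layers;
\item[(iii)] $y$ fails a panel of the final layer.
\end{enumerate}
This function is non-decreasing. It depends on a few counters, so dynamic programming computes the potentials in polynomial time.

\subsection{Mistake bound and its optimality}
The tradeoff is described by the quantity
\begin{equation}
\label{eq:F}
F_r:=\min_{1\le s\le r}F(s),\qquad F(s):=(s+L)\Big(\frac1\gamma+\frac{k^{1/s}}{k\gamma^2}\Big).
\end{equation}

\begin{theorem}{\bf(Mistake bound of SwissBoost)}
\label{thm:swiss}
Let $r\ge1$. Under the edge-over-random condition, SwissBoost achieves error rate $\epsilon$ with excess loss $O(\frac{k\ln k}{\gamma}S)$ using either
\begin{enumerate}
\item[(a)] depth at most $r$ and size $O(\min\{r,\ln k\}F_r)$, which improves to $O(F_r)$ if $\gamma\le4/k$; or
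\item[(b)] depth at most $2r-1$ and size $O(F_r)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:swiss}. The resulting sample complexity is within a factor $O(\ln k)$ of the lower bound $\Omega(\frac{k}{\epsilon\gamma}S)$ that \citet[Theorem 4]{jgt} prove for $S\ge\frac k\gamma\ln\frac1\delta$. Already at depth one the size is $O(\gamma^{-2}\ln\frac1\epsilon)$, which is no larger than the bound known for the fully sequential OnlineMBBM.

\begin{theorem}{\bf(Lower bound under the edge-over-random condition)}
\label{thm:lowerEor}
For every $r\ge1$, we have $N^{\eor}_r=\Omega(F_r)$. This holds already for learners with $S=\frac1\gamma\ln\frac1\delta$.
\end{theorem}

In the proof (Appendix \ref{app:lower}), the adversary hides the label at the end of a random chain $Y_0\supseteq Y_1\supseteq\dots\supseteq Y_r$ in which each set is $m$ times smaller than the one before. Learners in layer $j$ would like to favor all labels of $Y_j$ equally, which reveals nothing further about the label. That answer can violate (\ref{eq:wlc}). The main step shows that, for an arbitrary cost matrix, it can be repaired at an expected relative entropy of $O(k\gamma^2/m)$.

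\begin{corollary}{\bf(Optimal size and the depth it requires)}
\label{cor:depth}
Let $s^*=\lceil\ln k/\ln(2+k\gamma)\rceil$. Then
\[
N^{\eor}_\infty=\Theta\Big((s^*+L)\Big(\frac1\gamma+\frac1{k\gamma^2}\Big)\Big).
\]
Depth $2s^*-1$ suffices for this size. For $r\le s^*$ and $x=s^*/r$, we have $N^{\eor}_r=\Omega(2^x/x)\cdot N^{\eor}_\infty$.
\end{corollary}

\section{An optimal algorithm for the minimal condition}
Under the minimal condition, contests between large sets of labels break down, because a learner may spread its wrong predictions over the opposing set. We use contests between two labels instead. Such a contest can end in a draw, but only if the pair collects many votes, so a panel cannot produce many draws. The algorithm saves learners by tolerating a controlled number of them.

\subsection{KnockoutBoost}
Let $\alpha_j:=2(3/2)^{j-1}-1$, so that $\alpha_1=1$ and $2\alpha_j=3\alpha_{j-1}+1$ for $j\ge2$. Define
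\[
M_1:=k,\qquad M_r:=\min\{k^{1/\alpha_r},\,\gamma^{-1/\alpha_{r-1}}\}\quad(r\ge2).
\]
Put $k_0:=1$ and $k_j:=\lceil2^j(12M_r)^{\alpha_j}\rceil$ for $j\ge1$. Let $J$ be the least $j\ge1$ with $k_j\ge\min\{k,12/\gamma\}$. The algorithm maintains a set of candidate labels, which is initially $[k]$.

If $k_J<k$, it begins with a \textit{list layer}. This is one panel with rate $\frac12$, confidence $L$, and factors $\kappa_z=\one-\frac12\be_z$. The labels that pass remain candidates. Starting from a list of about $1/\gamma$ labels is an idea that \citet{brukhim} use in batch boosting.

Then come \textit{elimination layers} $j=J,J-1,\dots,1$, where layer $j$ reduces at most $k_j$ candidates to at most $k_{j-1}$. In this layer, let $m=2^h$ be the least power of two with $m\ge2k_j/k_{j-1}$, and put
\[
d:=\max\{1,k_{j-1}/(2m)\},\qquad\eta:=\gamma d/6.
\]
The candidates are cut into blocks of $m$, the last possibly smaller, and given distinct positions in $\{0,\dots,m-1\}$ within their block. For $i=1,\dots,h$, slot $i$ contains one panel for each \textit{mask} $a\in\{2^{i-1},\dots,2^i-1\}$, with rate $\eta$ and confidence $L+j+h-i+1$. The panel pairs candidates of the same block whose positions have bitwise exclusive-or equal to $a$. A label $z$ paired with $z'$ gets the factor
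\[
\kappa_z=\one-\eta(\be_z-\be_{z'}).
\]
All these panels are queried at once, and the booster then reads a knockout bracket off the answers. An \textit{$i$-group} consists of the candidates in one block whose positions agree outside the lowest $i$ bits. Every candidate is the champion of its $0$-group. The champions of the two halves of an $i$-group are paired in exactly one panel of slot $i$, and Algorithm \ref{alg:knockout} uses that panel to choose between them. A champion without an opponent advances automatically.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Receive $\bx_t$, make every label a candidate, and run the list layer if $k_J<k$
\FOR{$j=J,\dots,1$}
\STATE Query all panels of elimination layer $j$ in parallel
\FOR{$i=1,\dots,h$ and each $i$-group whose two halves have champions}
\STATE If exactly one champion passes the panel that pairs them, it advances
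\STATE Otherwise the smaller label advances; if both pass (a \textit{draw}), set the other aside
\ENDFOR
\STATE Keep the champions of the blocks and the labels set aside in this layer
\ENDFOR
\STATE Predict the remaining candidate (any label if there is none)
\STATE Receive $y_t$ and update all learners with the weights (\ref{eq:weight})
\ENDFOR
\end{algorithmic}
\caption{KnockoutBoost}
\label{alg:knockout}
\end{algorithm}

The list panel is always decisive. In any other slot, the decisive panel is the one in which $y$ meets an opponent as a champion, if there is such a panel. We take $B=\max_gf_g$.

\subsection{Mistake bound and comparison to the edge-over-random condition}
The next two theorems are proved in Appendices \ref{app:knockout} and \ref{app:lower}.

\begin{theorem}{\bf(Mistake bound of KnockoutBoost)}
\label{thm:knockout}
For every $r\ge1$, KnockoutBoost has depth at most $r$ and size $N=O(M_rL/\gamma^2)$. Under the minimal condition it achieves error rate $\epsilon$ with excess loss $2kNS$.
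\end{theorem}

\begin{theorem}{\bf(Lower bound under the minimal condition)}
\label{thm:lowerMin}
For every $r\ge1$, we have $N^{\mn}_r=\Omega(M_rL/\gamma^2)$, already for learners with $S=\frac1\gamma\ln\frac1\delta$. Consequently,
\[
N^{\mn}_r=\Theta\Big(\frac{M_r}{\gamma^2}\ln\frac1\epsilon\Big).
\]
\end{theorem}

The two conditions respond differently to depth. Without interaction, the minimal condition forces a size linear in $k$, while the edge-over-random condition needs no dependence on $k$. A second layer already caps the size under the minimal condition at $O(L/\gamma^3)$ for any number of labels. The factor $M_r$ is bounded exactly when $r\ge\log_{3/2}\ln\min\{k,1/\gamma\}-O(1)$. Under the edge-over-random condition with $\gamma\le1/k$, further layers keep helping until the depth is of order $\ln k$.

\begin{remark}
Several points are not settled here. When $\gamma>4/k$ and $r$ grows, our bounds on $N^{\eor}_r$ at the same depth differ by a factor $O(\min\{r,\ln k\})$. The lower bounds use a family of learners that are not identical, as does the one of \citet{jgt}: each learner depends on its layer. For $r\ge2$ we do not know whether the bounds persist for identical copies of one algorithm. Both algorithms take $\gamma$ and $\epsilon$ as inputs, and we have not optimized their constants or the excess loss in Theorem \ref{thm:knockout}.
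\end{remark}

\newpage
\begin{appendices}
\section{Proof of Theorem \ref{thm:panel}}
\label{app:panel}
\begin{proof}
Fix an example and omit the index $t$. Since $\phi_{g-1}$ is the average of $\phi_g$ over its last argument,
\[
\phi_g(f_1,\dots,f_g)-\phi_{g-1}(f_1,\dots,f_{g-1})=\Delta_g(f_g-e^{-\theta_g}).
\]
If slot $g$ has no decisive panel, this is at most $0$. Otherwise consider the decisive panel. Put $\theta':=\rho n/4\ge\theta_g\ge1$ and
\[
\psi(X):=\frac1{\theta'}\ln(1+e^{-\theta'}X).
\]
We have $\psi(X_0)=\psi(1)\le e^{-\theta_g}$. If $y$ fails, then $X_n\ge e^{\rho n/2}=e^{2\theta'}$, so $\psi(X_n)\ge1$. Hence $f_g-e^{-\theta_g}\le\psi(X_n)-\psi(X_0)$. By concavity of $\psi$,
\[
\psi(X_i)-\psi(X_{i-1})\le\frac{e^\rho}{\theta'}\cdot\frac{X_{i-1}}{X_{i-1}+e^{\theta'}}\,\big(\kappa_y[l^i]-e^{-\rho}\big).
\]
The inequality $e^{-\rho}\ge1-\rho$, condition (\ref{eq:valid}), and homogeneity of $v_y$ give
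\[
\kappa_y[l^i]-e^{-\rho}\le\nu_y\big(\bC[y,l^i]-(1-\gamma)v_y(\bC[y])\big).
\]
For a learner $WL^i$, define $c_i:=3\eta ke^\rho/\theta'$ using the parameters of its panel. This number does not depend on $t$. We sum the above inequalities over learners and slots, insert (\ref{eq:weight}), and use (\ref{eq:certificate}). Since learners outside decisive panels have weight zero, we obtain
\[
\ind(\hat y_t\ne y_t)\le\phi_0+\sum_{i=1}^Nc_i\,w^i_t\big(\bC^i_t[y_t,l^i_t]-(1-\gamma)v_{y_t}(\bC^i_t[y_t])\big).
\]
Now sum over $t$ and apply (\ref{eq:wlc}) to every learner. With probability at least $1-N\delta$, there are at most $\phi_0T+S\sum_ic_i$ mistakes. A panel has $n=4\theta'/\rho$ learners, so it contributes $48e^\rho k/\gamma\le50k/\gamma$ to $\sum_ic_i$.
\end{proof}

\section{Detailed discussion of SwissBoost}
\label{app:swiss}
\subsection{Proof of Theorem \ref{thm:swiss}}
We first check that SwissBoost meets the requirements of Section \ref{sec:panel}.

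\begin{lemma}
\label{lem:swissValid}
The factors of SwissBoost satisfy (\ref{eq:valid}) with $v=v^{\eor}$. Moreover, in every layer and for $0\le d\le h$, each block contains at most $2^d$ unsuspended labels with penalty at most $d$.
\end{lemma}
\begin{proof}
All entries of $\sigma_z$ lie in $[-1,1]$ and $\sigma_z[z]$ is the largest. Thus $\kappa_z$ has the required range and is minimized at $z$. The left side of (\ref{eq:valid}) equals $\gamma\kappa_z[z]+\frac{1-\gamma}k\sum_l\kappa_z[l]$.

In halving panel $d$, the vector $\sigma_z$ sums to zero and has at most $m/2^{d-1}$ non-zero entries. Also $\sigma_z[z]\ge\frac12$, because the halves are non-empty and differ in size by at most one. From $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\frac1k\sum_l\kappa_z[l]\le1+\frac{\eta^2m}{2^{d-1}k}=1+\frac{\eta\gamma}8,\qquad\kappa_z[z]\le e^{-\eta/2}\le1-\frac{3\eta}8.
\]
So the left side is at most $1-\eta\gamma/4$. In the cell panel, $b-1\le k\gamma/4$ bounds the left side by $1-\gamma(1-e^{-1/2})+\frac\gamma4(e^{1/2}-1)\le1-\frac\gamma8$.

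For the second claim, take distinct labels $z,z'$ in the same $d$-part. Either they are separated by a halving $d'>d$, or they share a cell, in which case $b>1$. In the corresponding panel $\sigma_z+\sigma_{z'}\le0$, so $\kappa_z[l]\kappa_{z'}[l]\ge1$ for all $l$, and the two labels cannot both pass. Hence each $d$-part contains at most one unsuspended label with penalty at most $d$.
\end{proof}

\begin{lemma}
\label{lem:swissCorrect}
If $B=0$, then SwissBoost predicts the true label.
\end{lemma}
\begin{proof}
Let $\Psi:=\sum_z\ln(1+a_z)$, which is initially at most $m$. We claim that a preliminary layer increases $\Psi$ by at most $m$. By Lemma \ref{lem:swissValid}, the multipliers $\mu_z$ in one block sum to at most $\frac m2+\frac m4\sum_{d\ge0}2^d4^{-d}=m$. Put $H_z:=a_z/(1+a_z)$, using the scores before the update. The largest $H_z$ in the first block is at most $1$. In any other block it is at most the average of $H_z$ over the preceding block, which has exactly $m$ labels. Therefore $\sum_z\mu_zH_z\le m+\sum_zH_z$, and the increase of $\Psi$ is
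\[
\sum_z\ln\big(1+(\mu_z-1)H_z\big)\le\sum_z(\mu_z-1)H_z\le m.
\]
Thus $\Psi\le(R+1)m$ before the final layer.

If neither (i) nor (ii) holds, then $y$ is unsuspended in at least $s-1$ preliminary layers and its penalties sum to at most $R$. Its score is then
\[
a_y\ge\frac mk\cdot m^{s-1}\cdot4^{-R}\cdot4^{-R}\ge2^{11s-4R}\ge8^s\ge e^{R+1},
\]
where we used $R\le2s-2$. Every label with $a_z\ge a_y$ contributes more than $R+1$ to $\Psi$, so there are fewer than $m$ of them. Hence $y$ lies in the first block of the final layer. As (iii) does not hold, $y$ is unsuspended and has penalty $0$. By Lemma \ref{lem:swissValid}, it is the only such label in that block.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:swiss}]
By the two lemmas, Theorem \ref{thm:panel} applies. We bound $\phi_0$, so in this paragraph the panels fail independently. Put $\theta=1+L/s$. The penalty $D$ in a preliminary layer equals $d\ge1$ with probability at most $e^{-3d\theta}$. Hence $\E e^{2\theta D}\le1+\sum_{d\ge1}e^{-d\theta}\le e^\theta$. By Markov's inequality, (i) has probability at most
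\[
e^{\theta R-2\theta(R+1)}\le e^{-\theta s}\le e^{-L}.
\]
Event (ii) has probability at most $(s-1)e^{-L}/s$ if $R=s-1$, and at most $2^{2s}e^{-s(2+L/s)}\le e^{-L}$ if $R=2s-2$. Event (iii) has probability at most $2e^{-L}$. Altogether $\phi_0\le4e^{-L}=\epsilon$.

Next we count learners. Halving panels exist only if $h\ge1$, and then $m<2^{12}k^{1/s}$. Their total size is at most a constant times
\[
\sum_{d\ge1}(3d\theta R+L+d)\,\frac{m}{2^dk\gamma^2}\lesssim(s+L)\frac{k^{1/s}}{k\gamma^2}.
\]
Cell panels are absent if $\gamma\le4/k$. Otherwise their total size is $O(s(L+\ln s)/\gamma)$ when $R=s-1$, and $O((s+L)/\gamma)$ when $R=2s-2$.

For $s>\lceil\log_2k\rceil$ we have $F(\lceil\log_2k\rceil)\le2F(s)$. So there is an $s\le\min\{r,\lceil\log_2k\rceil\}$ with $F(s)\le2F_r$. With this $s$, the choices $R=s-1$ and $R=2s-2$ give (a) and (b). Finally, $h\le12+\frac1s\log_2k$, so there are at most $2s(h+1)=O(\ln k)$ panels. This bounds the excess loss.
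\end{proof}

\subsection{Proof of Corollary \ref{cor:depth}}
\begin{proof}
Put $K:=2+k\gamma$ and $n_0:=\frac1\gamma+\frac1{k\gamma^2}$. Since $k^{1/s^*}\le K$, we have $F(s^*)\le3(s^*+L)n_0$. For $s\ge s^*$, clearly $F(s)\ge(s^*+L)n_0$. For $s\le s^*$, let $x=s^*/s$. Then $k\ge K^{s^*-1}$ gives $k^{1/s}\ge K^{x-1}$, and so
\[
F(s)\ge(s+L)\,n_0\max\{1,k^{1/s}/K\}\ge\frac{2^{x-2}}x\,(s^*+L)\,n_0.
\]
On $[1,\infty)$, the function $2^x/x$ is at least $1$ and is increasing up to a constant factor. All claims now follow from Theorem \ref{thm:swiss}(b) and Theorem \ref{thm:lowerEor}.
\end{proof}

\section{Proof of Theorem \ref{thm:knockout}}
\label{app:knockout}
\begin{proof}
\textit{Depth.} If $M_r=k^{1/\alpha_r}$, then $k_r\ge k$. Hence $J\le r$, and there is no list layer when $J=r$. Otherwise $r\ge2$ and $k_{r-1}\ge12/\gamma$, so $J\le r-1$. In both cases the depth is at most $r$.

\textit{Factors.} For $j\le J$ we have $k_{j-1}<12/\gamma$ and $m\ge2$. Therefore $d\le3/\gamma$ and $\eta\le\frac12$. The vector $\kappa_z-\kappa_z[z]\one$ equals $\eta(\one-\be_z+\be_{z'})$ in an elimination layer and $\eta(\one-\be_z)$ in the list layer. Its average over any set containing $z$ is at most $\eta$. So the left side of (\ref{eq:valid}) is at most $1-\eta+(1-\gamma)\eta=1-\eta\gamma$.

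\textit{Number of candidates.} A label that passes the list panel receives more than $\gamma n/(16\ln2)>\gamma n/12$ of its $n$ votes. So fewer than $12/\gamma$ labels pass, and $12/\gamma\le k_J$ whenever this layer is used.

Now suppose at most $k_j$ candidates enter elimination layer $j$. If two paired labels both pass a panel and together receive $n'$ of its $n$ votes, then multiplying their two tests gives $(1-\eta^2)^{n'}<e^{-\rho n}$. Since $-\ln(1-\eta^2)\le\frac43\eta^2$, this implies
\[
n'>\frac{3\gamma n}{16\eta}>\frac nd.
\]
The pairs of a panel are disjoint, so it has fewer than $d$ draws. If $d=1$, the layer has no draws. Otherwise its $m-1$ panels have fewer than $md=k_{j-1}/2$ draws in total. In either case at most $\lfloor k_{j-1}/2\rfloor$ labels are set aside. There are at most $\lceil k_j/m\rceil\le\lceil k_{j-1}/2\rceil$ blocks, so at most $k_{j-1}$ candidates remain.

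\textit{Error rate.} If $y$ passes all of its decisive panels, then in each elimination layer it either wins its block or is set aside. It therefore remains a candidate to the end, and $k_0=1$ gives (\ref{eq:certificate}). By a union bound,
\[
\phi_0\le e^{-L}+\sum_{j\ge1}\sum_{i\ge1}e^{-L-j-i}\le2e^{-L}\le\epsilon.
\]

\textit{Size.} The list layer has $O(L/\gamma)$ learners. The size of elimination layer $j$ is at most a constant times
\[
\sum_{i=1}^h2^{i-1}\,\frac{L+j+h-i+1}{d\gamma^2}\lesssim\frac{L+j}{\gamma^2}\cdot\frac md.
\]
We have $m<4k_j/k_{j-1}$. For $j=1$, this gives $m/d\le4k_1\lesssim M_r$. For $j\ge2$, the identity $2\alpha_j-3\alpha_{j-1}=1$ gives
\[
\frac md\le\frac{2m^2}{k_{j-1}}\le\frac{32k_j^2}{k_{j-1}^3}\lesssim2^{-j}M_r.
\]
Summing over $j$ yields $N=O(M_rL/\gamma^2)$. Every panel has at least $32/\gamma$ learners, so the excess loss in Theorem \ref{thm:panel} is at most $2kNS$.
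\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}
Local notation in this appendix is independent of the notation of the algorithms. We put $\beta:=2\gamma$ and $\bu:=\one/k$.

\subsection{The adversary and the learners}
Nested random sets are a standard device in lower bounds on rounds (cf. \citet{gopi} and \citet{karbasi}). Fix integers $m_1,\dots,m_r\ge1$ and $\tau\ge2$ with $\tau\prod_jm_j\le k$, and let $Y_0=[\tau\prod_jm_j]$. Given $Y_{j-1}$, list it in increasing order, cut it into groups of $m_j$, and form $Y_j$ by selecting one element of each group uniformly and independently. The label $y$ is uniform on $Y_r$, which has $\tau$ elements. Equivalently, each internal node of a fixed tree with leaves $Y_0$ independently selects a child, and $y$ is the leaf reached from the root.

For each layer $j$ and cost matrix $\bC$, we will specify two distributions on $[k]$. The \textit{reference} $\bq$ depends only on $\bC$, $Y_{j-1}$, and $Y_j$. The \textit{response} $\bp$ may also depend on $y$, and it satisfies
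\begin{equation}
\label{eq:feasible}
\bC[y]\cdot\bp\le(1-\beta)\,v_y(\bC[y]).
\end{equation}
We take $\bx_t=t$ and draw an independent copy of $(Y_0,\dots,Y_r,y)$ for every $t$ in advance. The learners know these draws and the booster does not. Each learner samples its prediction independently from its response.

These learners satisfy (\ref{eq:wlc}) with $S=\frac1\gamma\ln\frac1\delta$, for every $\delta$ and every outcome of the draws. To see this, fix a learner and put $X_t=w_t\bC_t[y_t,l_t]\in[0,1]$ and $V_t=w_tv_{y_t}(\bC_t[y_t])$. Condition on everything that precedes $l_t$, which determines $w_t$ and $\bC_t$. Then
\[
\E e^{\gamma X_t}\le\exp\big((e^\gamma-1)\E X_t\big)\le\exp\big(\gamma(1+\gamma)(1-2\gamma)V_t\big)\le e^{\gamma(1-\gamma)V_t}.
\]
Thus $\exp(\gamma\sum_t(X_t-(1-\gamma)V_t))$ is a supermartingale, and Markov's inequality gives (\ref{eq:wlc}).

Fix a time and condition on the past and on the booster's randomness. The booster becomes a deterministic strategy with $r$ layers. Let $P$ be the joint law of $(Y_0,\dots,Y_r,y)$ and the $N$ predictions. Let $Q$ be the corresponding law when the learners sample from their references. Write $\bp^i$ and $\bq^i$ for the distributions of $WL^i$.

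\begin{lemma}
\label{lem:information}
If $P(\hat y\ne y)<2\epsilon$, then
\[
\sum_{i=1}^N\E_Q\KL(\bq^i\|\bp^i)\ge\frac L{12},\qquad
\sum_{i=1}^N\E_P\KL(\bp^i\|\bq^i)\ge\frac78\ln\tau-\ln2.
\]
\end{lemma}
\begin{proof}
By the chain rule, the sums equal $\KL(Q\|P)$ and $\KL(P\|Q)$. Under $Q$, the label is uniform on $Y_r$ given the sets and the predictions, so $Q(\hat y=y)\le1/\tau\le\frac12$. For any event $A$, data processing gives $\KL(P\|Q)\ge P(A)\ln\frac1{Q(A)}-\ln2$. The event $\hat y=y$ gives the second claim. Exchanging $P$ and $Q$ and using the event $\hat y\ne y$ gives
\[
\KL(Q\|P)\ge\tfrac12\ln\tfrac1{2\epsilon}-\ln2=\tfrac12(L-\ln32)\ge\tfrac L{12},
\]
because $L\ge\ln64$.
\end{proof}

Suppose $N$ is so small that no strategy satisfies both inequalities. Then at every time the booster errs with conditional probability at least $2\epsilon$. By the strong law for martingales, its fraction of mistakes has limit inferior at least $2\epsilon$ almost surely. By Fubini's theorem, the same holds for some fixed outcome of the advance draws. Taking $\delta<1/N$ shows that the booster does not achieve error rate $\epsilon$. It therefore suffices to bound the divergences in Lemma \ref{lem:information} from above.

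We will use two facts about a learner in layer $j$. Let $\mathcal F$ denote the sets $Y_0,\dots,Y_{j-1}$ together with the predictions of earlier layers. It determines the learner's cost matrix.
\begin{enumerate}
\item[(I1)] Under both $P$ and $Q$, given $\mathcal F$ and $y$, the selections from the groups of $Y_{j-1}$ that do not contain $y$ are independent and uniform.
\item[(I2)] Under $Q$, given $\mathcal F$, the selections from all groups of $Y_{j-1}$ are independent and uniform. Given also $Y_j$, the label is uniform on $Y_j$.
\end{enumerate}
Both follow from the tree description. The value of $y$ constrains only the selections on its own path. Earlier predictions depend on the selections only through $Y_0,\dots,Y_{j-1}$ and $y$, and under $Q$ only through $Y_0,\dots,Y_{j-1}$.

\subsection{Proof of Theorem \ref{thm:lowerEor}}
The next lemma supplies the responses. Its proof tilts the reference until (\ref{eq:feasible}) holds. On costly labels the tilt has the form $1/(1-x)$, familiar from the relative entropy projections of \citet{honda}. This limits the influence of any single large cost.

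\begin{lemma}
\label{lem:repair}
Let $m\ge\max\{2,8k\beta\}$, let $Y\subseteq[k]$ be divided into groups of size $m$, and fix $y\in Y$. Let $Z$ consist of $y$ and one independent uniform element of every other group. Define the distribution
\[
\bq:=\bu+\beta(\one_Z-\one_Y/m).
\]
For every $\bc\ge0$ with $\bc[y]=0$ and $\|\bc\|_1=1$, there is a distribution $\bp$, depending on $Z$, such that $\bc\cdot\bp\le(1-\beta)/k$ and
\[
\E\big[\KL(\bp\|\bq)+\KL(\bq\|\bp)\big]\lesssim k\beta^2/m.
\]
\end{lemma}
\begin{proof}
Let $\bar\bu:=(1-\beta)\bu+\beta\be_y$ and $\bh:=\frac{1-\beta}k\one-\bc$. Then $\bar\bu\cdot\bh=0$ and $\bh[y]>0$, and we need $\bp\cdot\bh\ge0$. Coordinatewise, $\bq-\bar\bu\ge-\beta/m$, and $\beta/m\le1/(8k)$ gives $\bq\ge\bar\bu/2$. Functions and products of vectors below are taken coordinatewise.

\textit{Step 1: fluctuations of $\bq$.} Let $G_y$ be the group of $y$, and let $Z_G$ be the element selected from group $G$. For a fixed vector $\bg$, define
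\[
\xi(\bg):=\frac{(\bq-\bar\bu)\cdot\bg}\beta=\Big(\bu-\frac{\one_{G_y}}m\Big)\cdot\bg+\sum_{G\ne G_y}\Big(\bg[Z_G]-\frac{\one_G\cdot\bg}m\Big).
\]
The vector $\bu-\one_{G_y}/m$ has squared Euclidean norm at most $1/m$, and its entries are at most $1/m$ in absolute value. The remaining terms are independent and centered, with total variance at most $\|\bg\|_2^2/m$. Hence
\begin{equation}
\label{eq:moments}
\E|\xi(\bg)|\le\frac{3\|\bg\|_1}m,\qquad
\E\xi(\bg)^2\le\frac{2\|\bg\|_2^2}m,\qquad
\E\xi(\bg)^4\lesssim\frac{\|\bg\|_2^2}m+\frac{\|\bg\|_2^4}{m^2}\ \text{ if }\|\bg\|_\infty\le2.
\end{equation}
The last bound uses $\E(\sum X_G)^4\le\sum\E X_G^4+3(\sum\E X_G^2)^2$ for independent centered variables.

\textit{Step 2: the tilt.} Let $\omega(x)=1/(1-x)$ for $x\le0$ and $\omega(x)=1+x$ for $x\ge0$. This function is continuously differentiable, with $0<\omega'\le1$. The function
\[
\Gamma(\lambda):=\bq\cdot\big(\bh\,\omega(\lambda\bh)\big)
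\]
is non-decreasing and tends to infinity, because $\bh[y]>0$. Let $\lambda^*$ be the least $\lambda\ge0$ with $\Gamma(\lambda)\ge0$, so that $\lambda^*\Gamma(\lambda^*)=0$. Put $\tilde\bp:=\bq\,\omega(\lambda^*\bh)$ and $\bp:=\tilde\bp/\|\tilde\bp\|_1$. Then $\bp\cdot\bh\ge0$, as required.

We claim that $\|\tilde\bp\|_1\ge\frac16$. Write $\mathbf z=\lambda^*\bh$, with positive and negative parts $\mathbf z_+$ and $\mathbf z_-$. Since $\bq\cdot(\mathbf z\,\omega(\mathbf z))=0$ and $x\omega(x)\ge x_+-1$, we have $\bq\cdot\mathbf z_+\le1$. Therefore $\bar\bu\cdot\mathbf z_-=\bar\bu\cdot\mathbf z_+\le2$. Jensen's inequality now gives $\|\tilde\bp\|_1\ge\frac12\bar\bu\cdot(1+\mathbf z_-)^{-1}\ge\frac16$.

Let $\zeta(x)=x-1-\ln x$ on $(0,1]$ and $\zeta(x)=(x-1)^2/2$ on $[1,\infty)$. Comparing second derivatives shows that $\zeta(x)$ dominates both $x-1-\ln x$ and $x\ln x-x+1$. Put $D:=\bq\cdot\zeta(\omega(\lambda^*\bh))$. Applying $\ln x\le x-1\le x\ln x$ to the normalizer $x=\|\tilde\bp\|_1$, we get
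\[
\KL(\bq\|\bp)\le D,\qquad\KL(\bp\|\bq)\le D/\|\tilde\bp\|_1\le6D.
\]
Since $\zeta'(\omega(x))=x$, the derivative of $\bq\cdot\zeta(\omega(\lambda\bh))$ in $\lambda$ is $\lambda\Gamma'(\lambda)$. Integration by parts yields
\begin{equation}
\label{eq:D}
D=\int_0^{\lambda^*}\lambda\Gamma'(\lambda)\,d\lambda=-\int_0^{\lambda^*}\Gamma(\lambda)\,d\lambda.
\end{equation}

\textit{Step 3: a lower bound on $\Gamma$.} Let $a(x):=x\omega(x)-x$, which is $x^2/(1-x)$ for $x\le0$ and $x^2$ for $x\ge0$. Let $g(x):=\min\{x\omega(x),2\}$, which equals $x\omega(x)$ for $x\le1$. Direct inspection gives
\[
|g|\le2,\qquad g^2\le4a,\qquad0\le x\omega(x)-g(x)\le2a(x),\qquad a(x)\ge\tfrac12\min\{x^2,1\}.
\]
Define the non-random quantities $\bg_\lambda:=g(\lambda\bh)$ and $A(\lambda):=\bu\cdot a(\lambda\bh)$. Then $\|\bg_\lambda\|_2^2\le4kA(\lambda)$. Using $\bar\bu\cdot\bh=0$, we have
\begin{align*}
\lambda\Gamma(\lambda)&=\bar\bu\cdot a(\lambda\bh)+\beta\xi(\bg_\lambda)+(\bq-\bar\bu)\cdot\big(\lambda\bh\,\omega(\lambda\bh)-\bg_\lambda\big)\\
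&\ge\Big(1-\beta-\frac{2k\beta}m\Big)A(\lambda)+\beta\xi(\bg_\lambda)\ \ge\ \frac{A(\lambda)}2+\beta\xi(\bg_\lambda).
\end{align*}
Together with (\ref{eq:D}), this gives
\begin{equation}
\label{eq:integral}
D\le\int_0^\infty\Big(\beta|\xi(\bg_\lambda)|-\frac{A(\lambda)}2\Big)_+\frac{d\lambda}\lambda.
\end{equation}
The function $A$ increases continuously from $0$ to infinity, and $A(\lambda)/\lambda$ is non-decreasing. Choose $\lambda_0$ with $A(\lambda_0)=\beta$. Then $A(\lambda)\ge\beta\lambda/\lambda_0$ for $\lambda\ge\lambda_0$, and $A(\lambda)\le\beta\lambda/\lambda_0$ for $\lambda\le\lambda_0$. We bound the expectation of (\ref{eq:integral}) on these two ranges.

\textit{Step 4: the range $\lambda\ge\lambda_0$.} Write $A=A(\lambda)$. For $X\ge0$ we have $(X-A/2)_+\le8X^4/A^3$. By (\ref{eq:moments}),
\[
\E\Big(\beta|\xi(\bg_\lambda)|-\frac A2\Big)_+\lesssim\frac{\beta^4}{A^3}\Big(\frac{kA}m+\frac{k^2A^2}{m^2}\Big)
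=\frac{k\beta^2}m\Big(\frac{\beta^2}{A^2}+\frac{k\beta}m\cdot\frac\beta A\Big)\lesssim\frac{k\beta^2}m\cdot\frac{\lambda_0}\lambda.
\]
The integral of this bound against $d\lambda/\lambda$ is $O(k\beta^2/m)$.

\textit{Step 5: the range $\lambda\le\lambda_0$.} Let $H:=\{l:\lambda_0|\bh[l]|>1\}$, so that $|H|\le2kA(\lambda_0)=2k\beta$. We split $\bg_\lambda$ into its parts on and off $H$. For the first part, (\ref{eq:moments}) and the Cauchy-Schwarz inequality give
\[
\beta\,\E|\xi(\bg_\lambda\one_H)|\le\frac{3\beta}m\sqrt{2k\beta}\,\sqrt{4k\beta\lambda/\lambda_0}\lesssim\frac{k\beta^2}m\sqrt{\frac\lambda{\lambda_0}}.
\]
The integral of this bound against $d\lambda/\lambda$ is again $O(k\beta^2/m)$.

The second part is $\lambda\bh_0\,\omega(\lambda\bh_0)$, where $\bh_0:=\bh\one_{[k]\setminus H}$. We may assume $\bh_0\ne0$. By linearity of $\xi$, for all $\lambda\le\lambda_0$,
\[
|\xi(\bh_0\,\omega(\lambda\bh_0))|\le W:=|\xi(\bh_0)|+\int_0^{\lambda_0}\big|\xi\big(\bh_0^2\,\omega'(x\bh_0)\big)\big|\,dx.
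\]
We have $\|\bh_0^2\,\omega'(x\bh_0)\|_2\le\|\bh_0\|_2/\lambda_0$. So Minkowski's inequality and (\ref{eq:moments}) give $\E W^2\le8\|\bh_0\|_2^2/m$. On this range we also have $A(\lambda)\ge\lambda^2\|\bh_0\|_2^2/(2k)$. The remaining contribution to (\ref{eq:integral}) is therefore at most
\[
\int_0^\infty\Big(\beta W-\frac{\lambda\|\bh_0\|_2^2}{4k}\Big)_+d\lambda=\frac{2k\beta^2W^2}{\|\bh_0\|_2^2},
\]
whose expectation is at most $16k\beta^2/m$. Hence $\E D\lesssim k\beta^2/m$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowerEor}]
Let $K=2+k\gamma$, $n_0=\frac1\gamma+\frac1{k\gamma^2}$, and $s^*=\lceil\ln k/\ln K\rceil$. We show that the inequalities of Lemma \ref{lem:information} force $N\gtrsim F_r$.

First suppose $k^{1/r}\ge64K$. Take $\tau=2^r$ and $m_1=\dots=m_r=m:=\lfloor k^{1/r}/2\rfloor$. Then $\tau m^r\le k$ and $m\ge k^{1/r}/4\ge\max\{2,8k\beta\}$. In layer $j$, use the distributions of Lemma \ref{lem:repair} with $Y=Y_{j-1}$, $Z=Y_j$, and $\bc=\bC[y]$. By (I1), every term in both sums of Lemma \ref{lem:information} is $O(k\gamma^2/m)$. Hence
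\[
\frac{Nk\gamma^2}m\gtrsim\max\Big\{\frac L{12},\Big(\frac{7r}8-1\Big)\ln2\Big\}\gtrsim r+L.
\]
Since $k^{1/r}\ge k\gamma$, this gives $N\gtrsim F(r)\ge F_r$.

Now suppose $k^{1/r}<64K$. Here the independent learners of \citet{jgt} suffice. Take $\tau=k$, all $m_j=1$, $\bq=\bu$, and $\bp=(1-\beta)\bu+\beta\be_y$. Then $\KL(\bq\|\bp)\le-\ln(1-\beta)\le4\gamma$, and
\[
\KL(\bp\|\bq)+\KL(\bq\|\bp)=\beta\Big(1-\frac1k\Big)\ln\Big(1+\frac{k\beta}{1-\beta}\Big)\le2\gamma\ln(1+4k\gamma).
\]
As $1/n_0\ge\frac12\min\{\gamma,k\gamma^2\}$, we get $\KL(\bq\|\bp)\lesssim1/n_0$ and $\KL(\bp\|\bq)\lesssim(\ln K)/n_0$. Lemma \ref{lem:information} gives
\[
N\gtrsim n_0\max\Big\{L,\frac{\frac78\ln k-\ln2}{\ln K}\Big\}\gtrsim(s^*+L)n_0.
\]
For $s=\min\{r,s^*\}$ we have $k^{1/s}\le64K$. Hence $F_r\le F(s)\lesssim(s^*+L)n_0\lesssim N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowerMin}}
Under the minimal condition the reference can adapt to the cost matrix. It places extra mass on the few labels that the matrix tests effectively, which makes a bias toward any one of them harder to detect.

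\begin{lemma}
\label{lem:chain}
Let $Y\subseteq[k]$ be divided into $n\le1/(8\beta)$ groups of size $m\ge1$. Let $Z$ consist of one independent uniform element of each group, and let $y$ be uniform on $Z$. For every cost matrix $\bC$, there are distributions $\bq$, depending on $Z$, and $\bp$, depending on $Z$ and $y$, such that (\ref{eq:feasible}) holds with $v=v^{\mn}$ and
\[
\E\,\KL(\bq\|\bp)\le64\beta^2\Big(\frac1m+\frac n{m^2}\Big).
\]
\end{lemma}
\begin{proof}
For a label $z$, write $v_z=v^{\mn}_z(\bC[z])>0$ and define $\mu_z[l]:=(\bC[z,l]-v_z)_+/v_z$. By the definition of $v_z$,
\[
0=\max_{A\ni z}\sum_{l\in A}(\bC[z,l]-v_z)=-v_z+v_z\sum_{l\ne z}\mu_z[l].
\]
So $\mu_z$ is a distribution with $\mu_z[z]=0$, and $\bC[z]\le v_z(\one+\mu_z-\be_z)$. Therefore (\ref{eq:feasible}) follows from
\begin{equation}
\label{eq:margin}
\bp[y]-\mu_y\cdot\bp\ge\beta.
\end{equation}

\textit{Construction.} Consider the substochastic matrix $\bA=(\mu_z[l])_{z,l\in Z}$, and let $W\le n$ be the sum of its entries. Let $H:=\{z\in Z:(\bA^2\one)[z]>\frac12\}$. Let $\pi[z]$ be the probability that the killed Markov chain with transition matrix $\bA$, started at $z$, ever visits $H$, counting time zero. On $H$ we have $\pi=1<2\bA^2\one\le2\bA\one$. Off $H$ we have $\pi=\bA\pi\le\bA\one$. Hence $\pi\ge\bA\pi$ and $\|\pi\|_1\le2W$. Define a vector on $Z$ by
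\[
\tilde\bq:=2\beta(\one+\bA\one)+\frac\pi{4W}.
\]
If $W=0$, then $H$ is empty and we omit the last term. We have $\|\tilde\bq\|_1\le4\beta n+\frac12\le1$ and $\tilde\bq-\bA\tilde\bq\ge2\beta(\one-\bA^2\one)$. Let $\bq:=\tilde\bq/\|\tilde\bq\|_1$, extended by zero outside $Z$. Then $\bq[z]-\mu_z\cdot\bq$ is non-negative on $Z$ and at least $\beta$ on $Z\setminus H$. Also $\bq[z]\ge1/(4W)$ on $H$.

If $y\notin H$, take $\bp=\bq$. If $y\in H$, take $\bp=(1-\beta)\bq+\beta\be_y$. Both choices satisfy (\ref{eq:margin}). In the second case $\bp\ge\bq/2$, so
\[
\KL(\bq\|\bp)\le\sum_{l\in Z}\frac{(\bp[l]-\bq[l])^2}{\bp[l]}\le\frac{2\beta^2}{\bq[y]}\le8\beta^2W.
\]
Averaging over $y$ gives $\E\,\KL(\bq\|\bp)\le8\beta^2\,\E[|H|W]/n$.

\textit{Counting.} We have $|H|\le2\,\one\cdot\bA^2\one=2(U+V)$, where
\[
U:=\sum_{\text{distinct }z,l,l'\in Z}\mu_z[l]\mu_l[l'],\qquad V:=\sum_{z,l\in Z}\mu_z[l]\mu_l[z].
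\]
Any $i$ distinct labels all lie in $Z$ with probability at most $m^{-i}$, and $|Y|=mn$. Thus $\E[UW]\le n\,\E U\le n|Y|/m^3=n^2/m^2$.

Next expand $VW$ as a sum of terms $\mu_z[l]\mu_l[z]\cdot\mu_x[x']\cdot\ind(z,l,x,x'\in Z)$ over $z,l,x,x'\in Y$. The terms with four distinct labels have total coefficient at most $|Y|^2$, so they contribute at most $|Y|^2/m^4$ in expectation. In every other non-zero term, $\{z,l\}$ meets $\{x,x'\}$. For fixed $x,x'$, the numbers $\mu_z[l]\mu_l[z]$ sum to at most $4$ over such ordered pairs $(z,l)$. These terms therefore have total coefficient at most $4|Y|$, and each involves at least two distinct labels. Hence $\E[VW]\le n^2/m^2+4n/m$.

Combining the two bounds gives $\E[|H|W]\le4n^2/m^2+8n/m$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowerMin}]
Take $\tau=2$. In layer $j$, use the distributions of Lemma \ref{lem:chain} with $Y=Y_{j-1}$ and $Z=Y_j$. This is allowed as long as $|Y_1|\le1/(16\gamma)$. By (I2) and Lemma \ref{lem:information}, it remains to draw the conclusion from
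\begin{equation}
\label{eq:final}
N\cdot64\beta^2\max_j\Big(\frac1{m_j}+\frac{|Y_j|}{m_j^2}\Big)\ge\frac L{12}.
\end{equation}
Let $M:=\lfloor M_r/64\rfloor$. If $M=0$, take all $m_j=1$. Then $|Y_j|=2\le1/(16\gamma)$, and (\ref{eq:final}) gives $N\gtrsim L/\gamma^2\gtrsim M_rL/\gamma^2$.

If $M\ge1$, choose the group sizes backwards from $|Y_r|=2$ by
\[
m_r:=M,\qquad m_j:=\Big\lceil\sqrt{M|Y_j|}\Big\rceil\quad(j<r),\qquad|Y_{j-1}|=m_j|Y_j|.
\]
Then $|Y_{r-1}|=2M$, and $|Y_{j-1}|\le(4M)^{1/2}|Y_j|^{3/2}$ for $j<r$. By induction, $|Y_{r-i}|\le(4M)^{\alpha_i}$ for $1\le i\le r$. Since $4M\le M_r/16$, we obtain $|Y_0|\le k$, and for $r\ge2$ also $|Y_1|\le1/(16\gamma)$. For $r=1$ we have $|Y_1|=2\le1/(16\gamma)$. So the construction is admissible.

Every $m_j$ is at least $M$, and the maximum in (\ref{eq:final}) is at most $3/M$. Therefore $N\gtrsim ML/\gamma^2\gtrsim M_rL/\gamma^2$. The matching upper bound is Theorem \ref{thm:knockout}.
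\end{proof}
\end{appendices}

\end{document}
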